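# On the region of finite termination of the full-step Newton method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear complementarity problem with a nondegenerate matrix, Fischer and Kanzow proved that Newton's method applied to the min-reformulation finds a solution in one step once it is close enough. We ask what the rest of the region of finite termination looks like when full steps are taken. The method is then a self-map of the $2^n$ complementary bases. For a P-matrix, we show that every basis has an even number of predecessors. Hence, if the solution is strictly complementary, an odd number of bases lead to it in exactly two steps. This parity and the known absence of 2-cycles and of a second fixed point are the only restrictions on the connected components: every finite map with these three properties is a union of components for some symmetric positive definite problem. For such problems of order $n\ge4$, the number of terminating bases can be any even number from $2$ to $2^n-8$. Finding a two-step basis is PPAD-hard for nonsymmetric positive definite matrices. Finally, the nondegenerate matrices for which the method always terminates within one step or not at all are exactly the negatives of P-matrices.

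*Keywords:* linear complementarity problems; Newton's method; finite termination; block principal pivoting; P-matrices; Nash equilibria

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a pair $z=(x,y)$ with

$$x\ge0,\qquad y\ge0,\qquad x^Ty=0,\qquad y=Mx+q.$$

Its solutions are the zeros of the piecewise affine map

$$F(z):=\begin{pmatrix}Mx+q-y\\ \min\{x,y\}\end{pmatrix}.$$

Fischer and Kanzow [7] answered a question of Harker and Pang [9] by showing that, for nondegenerate $M$, a generalized Newton step taken near a solution lands on that solution. Their proof uses an idea of Kojima and Shindo [11]. They also observed that with full steps the method is a block principal pivoting method.

Their theorem describes the last step of a terminating run. We ask what can come before it. Must there be terminating starting points outside the one-step region? How many can there be, and how can the runs from them merge? For full steps these are questions about a finite directed graph on the complementary bases. We determine exactly which connected components this graph can have when $M$ is a P-matrix.

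Earlier work mainly follows the iteration forward. The full-step method, also called the plain Newton-min or primal-dual active set method, converges globally for M-matrices [10]. Ben Gharbia and Gilbert [1] showed that it can cycle for P-matrices of every order $n\ge3$. In [2] they characterized P-matrices by the absence of cycles of length two. Curtis, Han and Robinson [5] gave a symmetric positive definite example of order three with a cycle, and their matrix is an ingredient of our constructions. The length of runs is studied in [6] for the Harker–Pang method and in [8] for acyclic unique sink orientations.

Our analysis follows the iteration backward. The parity theorem is a relative of the oddness and index theorems for bimatrix games [12,13], and its proof uses the outmap property of unique sink orientations [14,15]. To our knowledge, its consequences for Newton's method and its converse have not been studied.

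Section 2 states the algorithm and defines its graph. Section 3 proves the parity theorem and identifies the matrices for which the one-step region is the whole region of termination. Section 4 contains the main result, that parity is the only further obstruction. Section 5 shows that two-step bases are hard to find, and Section 6 lists what remains open.

We write $\mathcal I:=\{1,\dots,n\}$, where $n\ge1$. The symbol $\triangle$ denotes symmetric difference, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. Positive definite matrices are symmetric only where this is stated.

## 2 Mathematical Background and Algorithm

**Definition 1** *A matrix $M$ is* nondegenerate *if all its principal minors are nonzero, and a* P-matrix *if they are all positive.*

We use two standard facts [4]. A matrix $M$ is a P-matrix if and only if every $u\ne0$ has an index $i$ with $u_i(Mu)_i>0$. In that case $\mathrm{LCP}(q,M)$ has exactly one solution.

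Let $M$ be nondegenerate. A *basis* is a set $J\subseteq\mathcal I$. Its *basic solution* $z^J=(x^J,y^J)$ is the unique solution of

$$y=Mx+q,\qquad y_i=0\ \ (i\in J),\qquad x_i=0\ \ (i\notin J).$$

Put $J(z):=\{i\mid x_i\ge y_i\}$, and call $\{z\mid J(z)=J\}$ the *cell* of $J$. On this cell $F$ coincides with an invertible affine map whose zero is $z^J$. The method of [7], with unit steps and the tie-breaking rule of the implementation described there, is therefore as follows.

**Algorithm 1** *(Full-step Newton method)*

(S.0) *Choose $z^0\in\mathbb R^{2n}$ and set $k:=0$.*

(S.1) *If $F(z^k)=0$, stop.*

(S.2) *Set $z^{k+1}:=z^{J(z^k)}$, increase $k$ by one and go to (S.1).*

With $s^J:=x^J-y^J$, the successive bases are generated by the *Newton map*

$$\nu(J):=J(z^J)=\{i\mid s^J_i\ge0\}.$$

If $\nu(J)=J$, then $z^J$ solves the problem. Conversely, if $z^*$ is a solution, then $J^*:=J(z^*)$ satisfies $z^{J^*}=z^*$ and $\nu(J^*)=J^*$. Thus Algorithm 1 terminates if and only if the orbit of $J(z^0)$ reaches a fixed point.

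**Definition 2** *The elements of $\nu^{-1}(K)$ are the* predecessors *of $K$. A basis is* terminating *if its orbit reaches a fixed point. A set $\mathcal X$ of bases is a* union of components *if $\nu^{-1}(\mathcal X)=\mathcal X$.*

A fixed point counts as one of its own predecessors. The last condition says that no arc $J\to\nu(J)$ enters or leaves $\mathcal X$.

For two bases $J$ and $K$, the definition of a basic solution gives

$$(x^J-x^K)_i\,[M(x^J-x^K)]_i=\begin{cases}s^J_is^K_i&\text{if } i\in J\triangle K,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

The following consequence is known, see [2,14,15].

**Lemma 3** *Let $M$ be a P-matrix and $J\ne K$. Then some $i\in J\triangle K$ does not belong to $\nu(J)\triangle\nu(K)$. In particular, $\nu$ has exactly one fixed point and no cycle of length two.*

**Proof.** If $x^J=x^K$, then $\nu(J)=\nu(K)$. Otherwise (1) yields $i\in J\triangle K$ with $s^J_is^K_i>0$. This proves the first assertion. It excludes $\{\nu(J),\nu(K)\}=\{J,K\}$, and the solution of the problem supplies a fixed point. □

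## 3 The Number of Predecessors

**Theorem 4** *Let $M$ be a P-matrix and let $q$ be arbitrary. Then every basis has as many predecessors of even cardinality as of odd cardinality. In particular, its number of predecessors is even.*

**Proof.** Put $c(K):=\sum_{J\in\nu^{-1}(K)}(-1)^{|J|}$. For $A\subseteq\mathcal I$, consider the map

$$\pi_A(J):=J\triangle(\nu(J)\cap A).$$

If $J\ne K$, then $\pi_A(J)$ and $\pi_A(K)$ differ at the index provided by Lemma 3. Hence $\pi_A$ permutes the bases, and

$$\sum_K(-1)^{|K\cap A|}c(K)=\sum_J(-1)^{|\pi_A(J)|}=\sum_J(-1)^{|J|}=0 .$$

This holds for every $A$. The square matrix with entries $(-1)^{|K\cap A|}$ has nonzero orthogonal rows, so $c=0$. □

**Corollary 5** *Let $M$ be a P-matrix.*

*(a) The number of terminating bases is even and differs from $2^n-2$ and $2^n-4$.*

*(b) Suppose that the solution satisfies $x^*+y^*>0$. Let $N_k$ be the number of bases $J$ such that Algorithm 1 takes exactly $k$ steps from the points $z^0\neq z^*$ in the cell of $J$. Then $N_1=1$, $N_2$ is odd, and $N_k$ is even for $k\ge3$.*

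**Proof.** (a) The terminating bases form the disjoint union of the sets $\nu^{-1}(K)$ with $K$ terminating. If some basis is not terminating, there is a cycle of length at least three. Each basis on it has at least two predecessors, so at least six bases are not terminating.

(b) Here $z^J=z^*$ only for $J=J^*$. Thus $N_1=1$ and $N_2=|\nu^{-1}(J^*)|-1$. For $k\ge2$, the number $N_{k+1}$ is the sum of $|\nu^{-1}(K)|$ over the bases $K$ counted by $N_k$. □

Under the assumptions of (b), the one-step region is therefore never the whole region of termination.

The two-step runs also occur with the Armijo rule of [7], whose parameter is $\sigma\in(0,1)$. If $\nu(J)=J^*$ and $z^0$ lies in the cell of $J$, both unit steps are accepted as soon as $(1-\sigma)\|F(z^0)\|^2\ge\|F(z^J)\|^2$. This excludes only a bounded part of the cell.

The local theorem of [7] holds for all nondegenerate matrices. In this larger class it can account for every terminating run.

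**Theorem 6** *For a nondegenerate matrix $M$, the following are equivalent.*

*(a) For all $q$ and $z^0$, Algorithm 1 terminates within one step or does not terminate.*

*(b) $-M$ is a P-matrix.*

**Proof.** Assume (b), and suppose that a run stops after $k\ge2$ steps. Then $z^{k-1}=z^J$ for some $J$, and $z^k=z^K$ with $K=\nu(J)$ is a solution. Both $s_i^J$ and $s_i^K$ are nonnegative for $i\in K$ and nonpositive for $i\notin K$. So all products in (1) are nonnegative, and (b) forces $x^J=x^K$. The run would then have stopped at $z^{k-1}$, a contradiction.

Now suppose that (b) fails. Choose a minimal set $J$ with $\det(-M_{JJ})<0$, an index $i\in J$, and put $K:=J\setminus\{i\}$. Then $d:=\det M_{JJ}/\det M_{KK}>0$, where the empty determinant is one. For $\varepsilon>0$, let

$$x^*:=\sum_{j\in K}e_j,\qquad y^*:=\varepsilon e_i+\sum_{j\notin J}e_j,\qquad q:=y^*-Mx^*.$$

Then $z^K=z^*$ is a solution. Pivoting on $i$ gives $x_i^J=-\varepsilon/d<0$ and $z^J-z^*=O(\varepsilon)$. For small $\varepsilon$, it follows that $\nu(J)=K$ although $z^J$ is not a solution. Any point of the cell of $J$ that is not a solution thus leads to termination in exactly two steps. □

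## 4 Parity Is the Only Further Obstruction

We first record a standard scaling device that turns triangular constructions into symmetric ones.

**Lemma 7** *Let $M$ be block lower triangular with symmetric positive definite diagonal blocks, and let $q\in\mathbb R^n$. Then there is a problem $\mathrm{LCP}(\tilde q,\tilde M)$ of the same order, with $\tilde M$ symmetric positive definite, such that $\tilde s^J_i$ has the sign of $s^J_i$ whenever $s^J_i\ne0$.*

**Proof.** Denote the blocks of $M$ by $M_{kl}$. Let $\tilde M$ be the symmetric matrix with blocks $\varepsilon^{k-l}M_{kl}$ for $k\ge l$. As $\varepsilon\downarrow0$ it tends to the block diagonal part of $M$, so it is positive definite for small $\varepsilon$.

Let $D$ be diagonal with blocks $\varepsilon^kI$, and put $\tilde q:=Dq$. The matrix $D^{-1}\tilde MD$ has blocks $M_{kl}$ for $k\ge l$ and $\varepsilon^{2(l-k)}M_{lk}^T$ for $k<l$. It therefore tends to the nondegenerate matrix $M$. Hence $D^{-1}\tilde s^J\to s^J$ for each of the finitely many bases. □

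Next we examine the matrix of Curtis, Han and Robinson [5] for several right-hand sides. The vector $p^1$ below corresponds to their cycling example.

**Example 8** Let

$$C:=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix}.$$

Its leading principal minors are $4$, $11$ and $2$, so it is positive definite. Denote the Newton map of $\mathrm{LCP}(r,C)$ by $\nu_r$.

For a basis $L$, the number $s^L_i$ is a negative multiple of $y_i^{L\setminus\{i\}}$. The following table gives $y_i^{L\setminus\{i\}}$ up to a positive factor. Its columns list $L\setminus\{i\}$, and $j<k$ are the two indices other than $i$.

| | $\emptyset$ | $\{j\}$ | $\{k\}$ | $\{j,k\}$ |
|---|---|---|---|---|
| $i=1$ | $r_1$ | $9r_1-5r_2$ | $7r_1+5r_3$ | $19r_1-5r_2+10r_3$ |
| $i=2$ | $r_2$ | $-5r_1+4r_2$ | $7r_2+5r_3$ | $-10r_1+3r_2-5r_3$ |
| $i=3$ | $r_3$ | $5r_1+4r_3$ | $5r_2+9r_3$ | $20r_1-5r_2+11r_3$ |

Substitution yields the following values of $\nu_r(L)$, with sets written without braces.

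| $r$ | $L=\emptyset$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|---|
| $p^0=(1,1,1)$ | $\emptyset$ | 2 | $\emptyset$ | $\emptyset$ | 2 | 2 | $\emptyset$ | 2 |
| $p^1=(-2,-1,3)$ | 12 | 1 | 12 | $\emptyset$ | 13 | $\emptyset$ | 1 | 13 |
| $p^2=(-1,1,1)$ | 1 | 13 | 1 | 1 | 13 | 13 | 1 | 13 |
| $p^3=(-3,1,4)$ | 1 | 1 | 1 | 1 | 13 | 1 | 1 | 13 |

None of the twelve linear forms vanishes at these vectors. So the table is unchanged by positive scaling and small perturbations of $r$, and replacing $r$ by $-r$ complements every entry.

Put $L_+:=\{1\}$, $L_-:=\{2,3\}$ and $\mathcal G:=\{L_+,L_-\}$. Since $L_+$ and $L_-$ are complements, we obtain three properties.

(i) For $r=\pm p^1$, both members of $\mathcal G$ are mapped to $L_\pm$, and no other basis is mapped into $\mathcal G$.

(ii) For $r=\pm p^0$, no basis is mapped into $\mathcal G$.

(iii) For $r=p^d$, $d=0,\dots,3$, exactly $2d$ bases are mapped into $\mathcal G$.

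By (i), the block $C$ can store a sign. By (ii), it can also be used to discard unwanted predecessors. This leads to the main result.

**Theorem 9** *Let $g$ be a map of a nonempty finite set $X$ into itself. The following are equivalent.*

*(a) Up to relabelling, $g$ is the restriction to a union of components of the Newton map of a problem with a P-matrix.*

*(b) Every set $g^{-1}(\xi)$, $\xi\in X$, has even cardinality, $g$ has at most one fixed point, and $g$ has no cycle of length two.*

*(c) Statement (a) holds with a symmetric positive definite matrix of order $|X|+3$.*

**Proof.** Clearly (c) implies (a). By Lemma 3 and Theorem 4, (a) implies (b). We assume (b) and prove (c).

*Step 1: pairing.* Split every set $g^{-1}(\xi)$ into pairs and number the pairs $1,\dots,m$, so that $|X|=2m$. Call the members of the $v$th pair $(v,+1)$ and $(v,-1)$. Then

$$g(v,\pm1)=(f(v),\tau_v)$$

for a self-map $f$ of $\{1,\dots,m\}$ and signs $\tau_v$. If $f(v)=v$, then $(v,\tau_v)$ is a fixed point of $g$. If $f$ interchanges $u\neq v$, then $g$ interchanges $(u,\tau_v)$ and $(v,\tau_u)$. Hence $f$ has at most one fixed point and no cycle of length two.

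*Step 2: a problem that contains $f$.* As in the cycles of [1], we represent states by multiples of unit vectors. Put $\omega_v:=1$ if $f(v)=v$, and $\omega_v:=-1$ otherwise. Define a skew-symmetric $m\times m$ matrix $S$ as follows.

- If neither $u$ nor $v$ is fixed, let $S_{uv}:=2$ if $f(v)=u$, let $S_{uv}:=-2$ if $f(u)=v$, and let $S_{uv}:=0$ otherwise.
- If $u$ is fixed and $v\ne u$, let $S_{uv}:=0$ if $f(v)=u$ and $S_{uv}:=-2$ otherwise, and put $S_{vu}:=-S_{uv}$.

This is consistent by Step 1. For $\theta\ge1$ and all $u,v$, inspection of the cases gives

$$\omega_u-\theta S_{uv}\omega_v>0\ \text{ if }u=f(v),\qquad \omega_u-\theta S_{uv}\omega_v<0\ \text{ otherwise.}\tag{2}$$

Consider the problem of order $2m$ with $x=(x',x'')$ and

$$y'=x'+\theta Sx''-\omega,\qquad y''=x''+\theta Sx'-\omega.\tag{3}$$

Its matrix is the identity plus a skew-symmetric matrix, hence a P-matrix for every real $\theta$. At the basis $J_v:=\{v,m+v\}$ we have $x'=x''=\omega_ve_v$. Components $u$ and $m+u$ of $s^{J_v}$ both equal the expression in (2). Thus, for $\theta\ge 1$, the Newton map of (3) sends $J_v$ to $J_{f(v)}$.

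*Step 3: recognizing the bases $J_v$.* Define the affine functions

$$\tau(x):=\sum_v\tau_v\omega_vx'_v,\qquad \kappa(x):=\sum_v\omega_v\left(2^{-v}x'_v+(1-2^{-v})x''_v\right)-1 .$$

Then $\tau(x^{J_v})=\tau_v$ and $\kappa(x^{J_v})=0$.

Let $J$ be any basis of (3), and let $J',J''\subseteq\{1,\dots,m\}$ be its two halves. The value $\kappa(x^J)$ is a rational function of $\theta$. At $\theta=0$ it equals

$$|J''|-1+\Big(\sum_{v\in J'}2^{-v}-\sum_{v\in J''}2^{-v}\Big).$$

The bracket lies in $(-1,1)$ and vanishes only for $J'=J''$. So the whole expression vanishes only if $J$ is one of the $J_v$. For every other $J$, the rational function has finitely many zeros. We can therefore fix $\theta\ge1$ such that

$$\kappa(x^J)\ne0\qquad\text{for all }J\notin\{J_1,\dots,J_m\}.\tag{4}$$

*Step 4: removing all other predecessors.* Append to (3) three complementary pairs $(\bar x,\bar y)$ with

$$\bar y=C\bar x+r(x),\qquad r(x):=\tau(x)\,p^1+\Lambda\,\kappa(x)\,p^0 .$$

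A basis of the enlarged problem is a pair $(J,L)$. The first part of its image is given by the Newton map of (3), and the second part is $\nu_{r(x^J)}(L)$.

For $J=J_v$ we have $r(x^J)=\tau_vp^1$. For all other $J$, (4) shows that the direction of $r(x^J)$ tends to that of $p^0$ or $-p^0$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that, for all these $J$, the twelve forms of Example 8 have their limiting signs. Let

$$\mathcal X:=\{(J_v,L)\mid 1\le v\le m,\ L\in\mathcal G\},$$

and identify $(J_v,L_\pm)$ with $(v,\pm1)$. By Step 2 and property (i), the Newton map acts on $\mathcal X$ as $g$. By (i) and (ii), the image of any basis outside $\mathcal X$ has its second part outside $\mathcal G$. Hence $\mathcal X$ is a union of components. Only strict sign conditions on the vectors $s^{(J,L)}$ were used.

*Step 5: symmetry.* Exchange the roles of $x''$ and $y''$. This replaces each basis by its symmetric difference with $\{m+1,\dots,2m\}$ and reverses the corresponding components of $s$. So the conclusions of Step 4 persist after relabelling.

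From (3) we get $x''=\theta S^Tx'+y''+\omega$. The new matrix is therefore block lower triangular with diagonal blocks

$$\begin{pmatrix}I+\theta^2SS^T&\theta S\\ \theta S^T&I\end{pmatrix}\qquad\text{and}\qquad C .$$

The first block is symmetric positive definite, since the Schur complement of its lower right part is $I$. Lemma 7 now proves (c). □

For a P-matrix, the terminating bases form a tree with root $J^*$, in which the parent of $J\ne J^*$ is $\nu(J)$. Applying Theorem 9 to the parent map, with the root mapped to itself, gives all possible shapes of the region of finite termination.

**Corollary 10** *A finite rooted tree is the tree of terminating bases of some problem with a P-matrix if and only if its root has an odd number of children and every other vertex has an even number of children. Each such tree occurs for a symmetric positive definite matrix.*

In Theorem 9 the order grows with the prescribed map. The next result fixes the order and prescribes the size of the tree.

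**Theorem 11** *Let $n\ge4$ and let $b$ be even with $2\le b\le2^n-8$. Then some problem with a symmetric positive definite matrix of order $n$ has exactly $b$ terminating bases.*

**Proof.** Put $k:=n-3$. We first write

$$\frac{b-2}{2}=\sum_{i=1}^k2^{i-1}d_i,\qquad d_1\in\{0,\dots,3\},\quad d_2,\dots,d_k\in\{0,\dots,4\},$$

with $d_1\ge2$ whenever some $d_i$ equals $4$. For $b\le4$, use $d_1$ alone. Otherwise choose $d_1\in\{2,3\}$ with the parity of $(b-2)/2$. The integer $((b-2)/2-d_1)/2$ then lies in $[0,4(2^{k-1}-1)]$. It is a sum of four integers in $[0,2^{k-1}-1]$, and adding their binary digits without carries gives $d_2,\dots,d_k$.

Put $p^4:=p^0$. Let $\delta_i:=-1$ if $d_i=4$, and $\delta_i:=1$ otherwise. Consider the problem

$$y_i=x_i+1\quad(2\le i\le k),\qquad y_1=x_1+1-\sum_{i=2}^k2^i\delta_ix_i,$$

$$\bar y=C\bar x+p^1-\sum_{i=1}^k\Lambda^ix_i\,p^{d_i}.$$

In the displayed order, its matrix is block lower triangular with diagonal blocks $I$, $1$ and $C$. At a basis $(J,L)$ we have

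$$s_i=-1\quad(2\le i\le k),\qquad s_1=-1-\sum_{i\in J,\ i\ge2}2^i\delta_i .$$

If $J=\emptyset$, the image of $(J,L)$ is $(\emptyset,\nu_{p^1}(L))$. By Example 8, $(\emptyset,L)$ is terminating exactly when $L\in\mathcal G$.

Now let $i:=\max J$. Then $x_i=-1$, $x_j=0$ for $j>i$, and $x$ does not depend on $\Lambda$. The right-hand side of the last block is thus $\Lambda^i(p^{d_i}+O(1/\Lambda))$. For large $\Lambda$ there are two cases.

(a) If $d_i\le3$, the image is $(\emptyset,\nu_{p^{d_i}}(L))$. By property (iii), exactly $2d_i$ choices of $L$ are terminating.

(b) If $d_i=4$, the image is $(\{1\},L')$ with $L'=\emptyset$ or $L'=\{2\}$. Since $d_1\in\{2,3\}$, the next image is the fixed point $(\emptyset,L_+)$. So all $8=2d_i$ choices of $L$ are terminating.

There are $2^{i-1}$ sets $J$ with maximum $i$. The number of terminating bases is therefore $2+\sum_i2^id_i=b$. No component of any $s^{(J,L)}$ vanishes, so Lemma 7 gives a symmetric positive definite problem with the same Newton map. □

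Take $b=2$, or take $\mathrm{LCP}(p^1,C)$ if $n=3$. Then the solution is strictly complementary, and the only terminating basis besides $J^*$ differs from it in three indices. The open ball about $z^*$ of radius $\min_i(x_i^*+y_i^*)/\sqrt2$ lies in the cell of $J^*$. Every larger ball meets the cell of some $J^*\triangle\{i\}$ and so contains points from which Algorithm 1 never terminates. For these problems, allowing arbitrarily many full steps gives no larger ball of termination than allowing one.

## 5 Finding a Two-Step Basis

Let $M$ be a P-matrix and $q>0$, so that $x^*=0$ and $J^*=\emptyset$. By Theorem 4 there is a basis $J\ne\emptyset$ with $\nu(J)=\emptyset$. For any such basis, $u:=-x^J$ satisfies

$$u\ge0,\qquad u\ne0,\qquad q-Mu\ge0,\qquad u^T(q-Mu)=0.\tag{5}$$

For $q=e$, this says that $u/e^Tu$ is a symmetric Nash equilibrium of the game $(M,M^T)$. We show that positive definite matrices already give the full difficulty of bimatrix games.

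We use the following theorem of Chen, Deng and Teng [3]. Given a $d\times d$ bimatrix game with payoffs in $[0,1]$, it is PPAD-complete to find mixed strategies from which neither player can gain more than $1/d$ by deviating.

**Theorem 12** *Given a rational positive definite matrix $M$, not necessarily symmetric, and a rational vector $q>0$, it is PPAD-hard to find a basis $J\ne\emptyset$ with $\nu(J)=\emptyset$.*

**Proof.** Let $(R_1,R_2)$ be a game as above, and put

$$B:=\begin{pmatrix}0&R_1\\R_2^T&0\end{pmatrix},\qquad m:=5d^2,\qquad\eta:=\frac1{100dm^2}.$$

The spectral norm of $B$ is at most $d$, so $B+dI$ is positive semidefinite. We will cancel the added term $dI$ approximately by a staircase function.

Introduce variables $w_{il}$ for $1\le i\le2d$ and $1\le l\le2m$. Define

$$(Ew)_i:=\sum_lw_{il},\qquad H:=E^T(B+dI)E,\qquad h_{il}:=d\,(3-l/m).$$

Let $Aw\le a$ consist of the bounds $w_{il}\le1/m$ and the two budget constraints $\sum_{i\le d}(Ew)_i\le1$ and $\sum_{i>d}(Ew)_i\le1$. Set

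$$M:=\begin{pmatrix}H&-A^T&h\\A&0&-a\\-h^T&a^T&7d\end{pmatrix}+\eta^3I,\qquad q:=\begin{pmatrix}\eta e\\ \eta^2e\\1\end{pmatrix}.$$

These data can be computed in polynomial time. The off-diagonal blocks cancel in the quadratic form, so $M$ is positive definite. Let $u=(w,\mu,t)$ satisfy (5), and write $|\cdot|$ for the $\ell_1$-norm.

*A lower bound for $t$.* The budget rows of $q-Mu\ge0$ give $|w|\le2(t+\eta^2)$, and hence $h^Tw\le6d(t+\eta^2)$. The last row then gives $dt+a^T\mu\le2$. It follows that every entry of $u$ is at most $2m$.

The entries of $H$ are at most $d$, so the identity $u^Tq=u^TMu$ yields

$$\eta|w|+\eta^2|\mu|+t\le2d(t+\eta^2)|w|+7dt^2+2m\eta^3(|w|+|\mu|+t).$$

By the choice of $\eta$, this implies

$$\tfrac12\left(\eta|w|+\eta^2|\mu|+t\right)\le t\,(2d|w|+7dt).$$

Since $u\ne0$, we get $t>0$. Dividing by $t$ gives $\frac12\le11dt+4d\eta^2$, and hence $t\ge1/(44d)$.

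*Recovering an equilibrium.* Put $\hat w:=w/t$ and $\hat\mu:=\mu/t$. By (5),

$$0\le\hat w\perp A^T\hat\mu-H\hat w-\hat h\ge0,\qquad 0\le\hat\mu\perp\hat a-A\hat w\ge0,\tag{6}$$

where $\hat h:=h-(\eta e-\eta^3w)/t$ and $\hat a:=a+(\eta^2e-\eta^3\mu)/t$. These vectors differ from $h$ and $a$ by at most $\gamma:=44d\eta<1/(2m^2)$ in each entry.

Let $\xi:=E\hat w$. Fix a strategy $i$, and let $\lambda$ be the entry of $\hat\mu$ belonging to the budget of its player. The numbers

$$\pi_l:=(B\xi)_i+d\xi_i+\hat h_{il}$$

are positive and strictly decreasing in $l$. By (6), $\hat w_{il}>0$ implies $\pi_l\ge\lambda$, and $\hat w_{il}<\hat a_{il}$ implies $\pi_l\le\lambda$.

Since $\xi_i\le1+\gamma<2m(1/m-\gamma)$, there is a first index $l$ with $\hat w_{il}<\hat a_{il}$. Then $\lambda\ge\pi_l>0$, so the budget constraint is tight. Moreover, $\hat w_{il'}=0$ for $l'>l$. Consequently

$$(l-2)/m\le\xi_i\le(l+1)/m .$$

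From $\pi_l\le\lambda$ we obtain

$$(B\xi)_i+3d\le\lambda+2d/m+\gamma.$$

If $\xi_i>0$, then $\hat w_{il}>0$, or else $l\geq 2$ and $\hat w_{i,l-1}>0$. In either case

$$(B\xi)_i+3d\ge\lambda-2d/m-\gamma.$$

Each half of $\xi$ has a sum within $\gamma$ of one. Normalizing the halves changes every payoff $(B\xi)_i$ by at most $\gamma$. In the resulting pair of mixed strategies, every pure strategy in use is within $4d/m+4\gamma\le1/d$ of a best response. This solves the problem of [3]. □

## 6 Final Remarks

For a P-matrix, the one-step region of Fischer and Kanzow lies at the root of a tree of terminating bases, and Corollary 10 lists all trees that occur. Theorem 9 does the same for the components that end in a cycle. It also shows that symmetry and positive definiteness impose no additional restriction on the shape of a component.

Apart from the remark after Corollary 5, our results concern full steps. A line search can leave the graph of basic solutions, and it may terminate from cells in which Algorithm 1 cycles.

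Two cases remain open. First, Corollary 5, Theorem 11 and the example $M=I$ decide for every integer $b$ whether it is the number of terminating bases of a P-matrix problem of order $n\ge4$, with the single exception of $b=2^n-6$. Second, we do not know whether finding a predecessor of $J^*$ other than $J^*$ remains PPAD-hard for symmetric positive definite $M$ and arbitrary $q$.
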